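# TERMINATION CRITERIA FOR MULTIPLIER METHODS AT DEGENERATE MINIMA

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the method of multipliers, each unconstrained minimization may be stopped once the gradient of the augmented Lagrangian is at most $\eta_k$ times the constraint violation, where $\eta_k\to0$. Bertsekas showed that under second order sufficiency this criterion retains the asymptotic convergence ratio of exact minimization. We determine how degenerate the minimum may be before this ceases to be true. The analysis is local, with a fixed and sufficiently large penalty parameter. The augmented Lagrangian is assumed to be convex near the solution for all multipliers near an optimal one, and to grow at least like the $q$th power of the distance from the solution. For data with Lipschitz third derivatives, the criterion retains the exact ratio on all such problems if and only if $q\le4$. For $q>4$ the violation must be raised to the power $2(q-1)/(q+2)$, and no smaller power suffices. In particular, the criterion is valid for every linearly constrained convex quartic with a unique minimizer. It fails for a convex sextic in two variables, even when the minimizations are carried out by the gradient method. The positive results rest on a new error bound for the multipliers, which requires no constraint qualification.

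## 1. Introduction

The method of multipliers of Hestenes [9] and Powell [14] minimizes $f(x)$ subject to $h(x)=0$ through a sequence of unconstrained minimizations of an augmented Lagrangian $l(x,\lambda_k,c)$. In practice these minimizations are truncated. Bertsekas [1, §4] observed that a preassigned tolerance on the gradient can destroy the linear convergence of the multipliers, and he proposed the criterion

$$\|\nabla l(x_k,\lambda_k,c)\|\le\eta_k\|h(x_k)\|,\qquad \eta_k\to0. \tag{1}$$

Assuming independent constraint gradients and second order sufficiency, he proved that (1) gives the same asymptotic ratio as exact minimization.

Later rate results fall mainly into two groups. The first keeps a gradient tolerance essentially proportional to a residual, and relies on a Lipschitzian error bound for the primal and dual variables together. This group includes [2], the primal-dual estimates of Rockafellar [16], and the theorem of Fernández and Solodov [5], which dispenses with constraint qualifications. It also includes the extensions to noncritical multipliers by Izmailov, Kurennoy and Solodov [10] and to composite problems by Hang and Sarabi [8]. None of these applies at a minimum such as that of $y^4$, where the primal-dual error bound fails.

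The second group concerns convex programs and needs an error bound only for the dual problem; see Rockafellar [16], Luque [12], Cui, Sun and Toh [3], and Liao, Ding and Zheng [11]. Degenerate minima are then allowed, but the error in the *value* of the augmented Lagrangian must be small relative to the *square* of the violation. When this is enforced through the gradient on a bounded set, it amounts to replacing $\|h(x_k)\|$ in (1) by $\|h(x_k)\|^2$. The relative criterion of Eckstein and Silva [4], whose rate is studied in [18], also compares an error term with the squared violation. Rockafellar [17] has extended the dual approach to nonconvex problems whose augmented Lagrangian is locally convex.

It is thus natural to ask which power $\theta$ of the violation is really needed. We answer this question for isolated minima with growth of order $q$, under local convexity of the augmented Lagrangian. If the third derivatives of the data are Hölder continuous with exponent $s-3$, where $3<s\le4$, then the least power $\theta\ge1$ that always preserves the rate is

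$$\theta^*=\max\Big\{1,\ \frac{2(q-1)}{q+s-2}\Big\}. \tag{2}$$

Hence (1) remains valid well beyond second order sufficiency, namely for $q\le s$, and no further. For even $q$ the value of $\theta^*$ at $s=4$ is needed already for convex polynomials, so additional smoothness does not help. To our knowledge, neither the validity of (1) at such minima nor the exponent (2) was previously known.

The reason for the positive result is that convexity forces the gradient of a smooth function to be unusually close to its linearization in directions where the function is small. We derive this from Glaeser's inequality for nonnegative functions [7]. For $s=4$ it is an integrated form of a bound on third derivatives of convex functions used by Nesterov [13]. The subsequent comparison with a quadratic program, by means of Robinson's theorem [15], is a standard device.

Section 2 describes the method and the assumptions. In §3 we prove the error bound, and in §4 we obtain the rate of convergence. In §5 we show that (2) is sharp, and that the slowdown occurs with an ordinary gradient method as the inner solver. For a range of $q$ that includes the sextic case, we also show that no other multiplier update based on the accepted points can avoid it.

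## 2. The method of multipliers

Consider the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad h_i(x)=0,\ i\in\mathcal E,\qquad h_i(x)\le0,\ i\in\mathcal I, \tag{3}$$

where $f:R^n\to R$ and $h:R^n\to R^m$. Vectors are columns, a prime denotes transposition, and $\nabla h$ is the $m\times n$ Jacobian. Let $M=\{\lambda:\lambda_i\ge0,\ i\in\mathcal I\}$. We write $[\,\cdot\,]^+$ for the projection on $M$, and $N(\mu)$ for the normal cone to $M$ at $\mu$, which is empty if $\mu\notin M$. The diagonal matrix $\Pi$ keeps the components in $\mathcal E$ and annihilates the others. The infeasibility of $x$ is $v(x)=\|[h(x)]^+\|$.

The augmented Lagrangian is

$$l(x,\lambda,c)=f(x)+\frac1{2c}\big(\|[\lambda+ch(x)]^+\|^2-\|\lambda\|^2\big).$$

Given $\lambda_k\in M$, the method finds an approximate minimizer $x_k$ of $l(\cdot,\lambda_k,c)$ and sets

$$\lambda_{k+1}=[\lambda_k+ch(x_k)]^+,\qquad u_k=(\lambda_{k+1}-\lambda_k)/c. \tag{4}$$

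The point $x_k$ is required to satisfy

$$\|\nabla l(x_k,\lambda_k,c)\|\le\eta_k\|u_k\|^\theta, \tag{5}$$

where $\theta\ge1$ and the gradient is taken with respect to $x$. For equality constraints $u_k=h(x_k)$, so (1) is the case $\theta=1$.

We work near a Kuhn–Tucker pair $(x^*,\lambda^*)$, normalized so that $x^*=0$ and $f(0)=0$. Inactive constraints are deleted, since their multipliers, once zero, remain zero near $x^*$. Thus $h(0)=0$. An inequality with $\lambda_i^*>0$ may be moved to $\mathcal E$ without changing the iteration near $(0,\lambda^*)$. Put

$$A=\nabla h(0),\qquad \Lambda=\{\lambda\in M: A'(\lambda-\lambda^*)=0\},\qquad d(\lambda)=\operatorname{dist}(\lambda,\Lambda).$$

The set $\Lambda$ consists of all Lagrange multipliers at $0$. We make the following assumptions on a closed ball $X$ centered at $0$.

**(S)** The functions $f$ and $h$ have third derivatives on $X$ that are Hölder continuous with exponent $s-3$, where $3<s\le4$.

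**(C)** There exist $c^*\ge0$ and $\delta>0$ such that

$$\varphi_\lambda(x)=f(x)+\lambda'h(x)+\tfrac12c^*\|\Pi h(x)\|^2$$

is convex on $X$ for every $\lambda\in R^m$ with $\|\lambda-\lambda^*\|\le2\delta$.

**(G)** With $F=\varphi_{\lambda^*}$, there exist $q\ge2$ and $\gamma>0$ such that $F(x)+v(x)^2\ge\gamma\|x\|^q$ on $X$.

For equality constraints, (C) together with (G) for $q=2$ is equivalent to second order sufficiency. Apart from the additional smoothness, this case contains the setting of [1]. For a convex program, (C) holds with $c^*=0$ if every nonaffine active constraint has a positive multiplier.

Since $F$ is convex and stationary at $0$, we have $F\ge0$. For $c>c^*$ we also have $l(x,\lambda^*,c)\ge F(x)+\frac12(c-c^*)v(x)^2$, so $0$ is the unique minimizer of $l(\cdot,\lambda^*,c)$ on $X$. The minimizers of $l(\cdot,\lambda,c)$ on $X$ therefore tend to $0$ as $\lambda\to\lambda^*$. In particular, (5) can always be met near the solution.

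Throughout, $C$ denotes a positive constant that may change from line to line. We first relate (G) to the growth of $f$ on the feasible set.

PROPOSITION 1. *Assume* (S), (C), *and $\lambda_i^*=0$ for $i\in\mathcal I$. Suppose that the constraints are affine or that $A$ has rank $m$. Then* (G) *holds near $0$ if and only if $f(x)\ge\gamma_1\|x\|^q$ for some $\gamma_1>0$ and all feasible $x$ near $0$. The latter condition holds if $f$ is a convex polynomial of degree at most $q$, the constraints are affine, and $0$ is the only solution of* (3).

*Proof.* On the feasible set $F=f$ and $v=0$, which gives one implication. Conversely, Hoffman's bound or the inverse function theorem provides, for $x$ near $0$, a feasible $\bar x$ with $\|x-\bar x\|\le Cv(x)$. Since $F\ge0$ and $F(0)=0$, we have $\|\nabla F\|^2\le CF$ near $0$. Taylor's formula then gives

$$\gamma_1\|\bar x\|^q\le F(\bar x)\le C\big(F(x)+v(x)^2\big),$$

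and (G) follows because $q\ge2$.

In the polynomial case the feasible set is a closed convex cone. For a feasible unit vector $x$, the polynomial $\pi(t)=f(tx)$ is nonnegative and nondecreasing for $t\ge0$. By rescaling and the equivalence of norms on polynomials of bounded degree,

$$\pi(1)\le Ct^{-q}\max_{[0,t]}|\pi|=Ct^{-q}\pi(t),\qquad 0<t\le1.$$

By compactness, $\pi(1)$ is bounded away from zero uniformly in $x$. Q.E.D.

## 3. An error bound for the multipliers

We begin with the inequality responsible for the exponent (2).

PROPOSITION 2. *Let $\psi$ be convex on $X$ and have the smoothness in* (S), *with $\psi(0)=0$ and $\nabla\psi(0)=0$. Then for $x$ near $0$,*

$$\|\nabla\psi(x)-\nabla^2\psi(0)x\|\le C\|x\|^{(s-2)/2}\psi(x)^{1/2}. \tag{6}$$

*Proof.* Let $\rho$ be the radius of $X$, and fix $x$ with $0<\|x\|\le\rho/2$. By convexity, the function

$$\Delta(w)=\psi(w+x)-2\psi(w+\tfrac12x)+\psi(w),\qquad\|w\|\le\rho/2,$$

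is nonnegative. Its gradient and Hessian are second differences of those of $\psi$. Hence $\|\nabla\Delta(0)\|\le C\|x\|^2$ and $\|\nabla^2\Delta(w)\|\le K\|x\|^{s-2}$, with $K$ independent of $x$. Since $s\le4$, we may enlarge $K$ so that $w=-\nabla\Delta(0)/(K\|x\|^{s-2})$ has norm at most $\rho/2$. Then

$$0\le\Delta(w)\le\Delta(0)-\frac{\|\nabla\Delta(0)\|^2}{2K\|x\|^{s-2}}.$$

Since $\psi\ge0$, we have $\Delta(0)\le\psi(x)$, and therefore

$$\|\nabla\psi(x)-2\nabla\psi(\tfrac12x)\|^2\le2K\|x\|^{s-2}\psi(x).$$

Now use the telescoping series

$$\nabla\psi(x)-\nabla^2\psi(0)x=\sum_{j\ge0}2^j\big[\nabla\psi(2^{-j}x)-2\nabla\psi(2^{-j-1}x)\big].$$

Convexity gives $\psi(2^{-j}x)\le2^{-j}\psi(x)$. The $j$th term thus has norm at most $2^{-j(s-3)/2}\big(2K\|x\|^{s-2}\psi(x)\big)^{1/2}$. Since $s>3$, summation yields (6). Q.E.D.

Consider now a solution $(x,\mu)$ of the Kuhn–Tucker conditions perturbed by vectors $e$ and $u$:

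$$\nabla f(x)+\nabla h(x)'\mu=e,\qquad h(x)-u\in N(\mu). \tag{7}$$

Each step of (4) produces such a solution, with $x=x_k$, $\mu=\lambda_{k+1}$, $u=u_k$ and $e=\nabla l(x_k,\lambda_k,c)$. Let $H=\nabla^2F(0)$. We compare (7) with the linearized system

$$Hx+A'(\mu-c^*\Pi u-\lambda^*)=a,\qquad Ax+b-u\in N(\mu). \tag{8}$$

PROPOSITION 3. *Assume* (S), (C) *and* (G), *and let $\theta^*$ be given by* (2). *There is a constant $C$ with the following property. For each $\epsilon>0$, every solution of* (7) *with $(x,\mu,u)$ sufficiently close to $(0,\lambda^*,0)$ satisfies* (8) *for some $a,b$ such that*

$$\|a\|+\|b\|\le\epsilon w+C\|e\|^{1/\theta^*},\qquad\text{where } w=d(\mu)+\|u\|. \tag{9}$$

*Moreover,*

$$F(x)+\|x\|^q\le C(\|e\|\,\|x\|+w^2). \tag{10}$$

*Proof.* Put $\nu=\mu-c^*\Pi u$, and let $\hat\mu$ be the projection of $\mu$ on $\Lambda$. We may assume that $\nu$ and $\hat\mu$ are within $\delta$ of $\lambda^*$, and that $\|e\|\le1$. By (7), $\Pi h(x)=\Pi u$ and $v(x)\le\|u\|$. In particular, $e=\nabla\varphi_\nu(x)$.

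The function $\varphi_{2\hat\mu-\lambda^*}$ is convex and vanishes at $0$ together with its gradient. It is therefore nonnegative, which means that $\varphi_{\hat\mu}\ge F/2$. Using the convexity of $\varphi_\nu$ and then the normal cone relation in (7), we obtain

$$e'x\ge\varphi_\nu(x)=\varphi_{\hat\mu}(x)+(\mu-\hat\mu)'h(x)-c^*\|\Pi u\|^2\ge\tfrac12F(x)-d(\mu)\|u\|-c^*\|u\|^2.$$

Together with (G), this proves (10).

Let $R=\|x\|^{(s-2)/2}F(x)^{1/2}$. If $\|e\|\,\|x\|\le w^2$, then (10) gives $R\le C\|x\|^{(s-2)/2}w$. Otherwise it gives $F(x)\le C\|e\|\,\|x\|$ and $\|x\|^{q-1}\le C\|e\|$, so that

$$R\le C\|x\|^{(s-1)/2}\|e\|^{1/2}\le C\|e\|^{(q+s-2)/(2q-2)}.$$

In both cases,

$$R\le C\|x\|^{(s-2)/2}w+C\|e\|^{1/\theta^*}. \tag{11}$$

Take $b=b(x)=h(x)-Ax$. By (C), the functions $F\pm2\delta b_i$ are convex, and they vanish at $0$ together with their gradients. Hence $2\delta|b_i|\le F$. Since $F(x)^{1/2}\le C\|x\|$ and $s\le4$, it follows that $\|b\|\le CR$.

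The matrices $H\pm2\delta\nabla^2b_i(0)$ are positive semidefinite, so $\nabla^2b_i(0)$ vanishes on the null space of $H$. Applying Proposition 2 to $F$ and to $F+2\delta b_i\le2F$, we conclude that

$$\|\nabla F(x)-Hx\|\le CR,\qquad\|\nabla b_i(x)\|\le C(\|Hx\|+R).$$

Take $a=Hx+A'(\nu-\lambda^*)$, so that (8) holds. From

$$e=\nabla F(x)+A'(\nu-\lambda^*)+\sum_i(\nu_i-\lambda_i^*)\nabla b_i(x)$$

we get $\|a\|\le\|e\|+CR+C\|\nu-\lambda^*\|\,\|Hx\|$. Since $A'(\nu-\lambda^*)=A'(\nu-\hat\mu)$, we also have $\|Hx\|\le\|a\|+Cw$. For $\nu$ close to $\lambda^*$ these inequalities give

$$\|a\|\le2\|e\|+CR+C\|\nu-\lambda^*\|w.$$

Now (9) follows from (11). Q.E.D.

We shall use the following theorem of Robinson [15]. If the graph of a multifunction $\Phi$ between Euclidean spaces is a finite union of convex polyhedra, then there is a constant $K$ such that, for all small $z$, every point of $\Phi(z)$ is within $K\|z\|$ of $\Phi(0)$.

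Let $\Phi(a,b,u)$ be the set of $\mu$ for which (8) holds with some $x$. Its graph has the required form. If $\mu\in\Phi(0)$, then $x'Hx=-(\mu-\lambda^*)'Ax\le0$, so $Hx=0$ and $\mu\in\Lambda$. Thus there is a constant $K_0$ such that all solutions of (8) with $(a,b,u)$ small satisfy

$$d(\mu)\le K_0(\|a\|+\|b\|+\|u\|). \tag{12}$$

Combining (12) with (9) for $\epsilon=1/(2K_0)$, we obtain the error bound.

COROLLARY 3.1. *Under* (S), (C) *and* (G), *all solutions of* (7) *with $(x,\mu,u)$ near $(0,\lambda^*,0)$ satisfy*

$$d(\mu)\le C\big(\|u\|+\|e\|^{1/\theta^*}\big).$$

*In particular, the bound is Lipschitzian when $q\le s$.*

No Lipschitzian bound need hold for $x$. Suppose that there are only equality constraints and that second order sufficiency fails. Then $Hx=0$ and $Ax=0$ for some $x\ne0$, and the pair $(tx,\lambda^*)$ has residuals $e,u$ of size $O(t^2)$. The multiplier $\lambda^*$ is then critical in the terminology of [10].

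## 4. Convergence rate with approximate minimization

Fix $c>2c^*$. We first examine the system (8) with $u=(\mu-\lambda)/c$, regarding $(\lambda,a,b)$ as data.

Let $D=cI-c^*\Pi$ and $\nu=\mu-c^*\Pi u=\lambda+Du$. Then $N(\nu)=N(\mu)$. The system says that $\nu=[\lambda+D(Ax+b)]^+$ and that $x$ minimizes the convex piecewise quadratic function

$$\tfrac12x'Hx-(a+A'\lambda^*)'x+\tfrac12\big\|D^{-1/2}[\lambda+D(Ax+b)]^+\big\|^2.$$

A solution can exist only if $a=Hx^0+A'(\nu^0-\lambda^*)$ for some $x^0$ and some $\nu^0\in M$. Conversely, for such $a$ the last term is at least $(\nu^0)'Ax$ plus a constant, so the function is bounded below. It then attains its minimum, because a quadratic bounded below on a polyhedron does so [6]. The set of data for which a solution exists is therefore convex, and it contains all $(\lambda,0,0)$.

If two solutions with the same data differ by $(\Delta x,\Delta\nu)$, then

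$$0=\Delta x'H\Delta x+\Delta\nu'A\Delta x\ge\Delta\nu'D^{-1}\Delta\nu.$$

Hence $\nu$ is unique, and so is $\mu$, which we denote by $S(\lambda,a,b)$. The graph of $S$ is a finite union of polyhedra, each of which is the graph of an affine map on a closed polyhedron. Since its domain is convex, $S$ is Lipschitz continuous.

The map $S(\lambda)=S(\lambda,0,0)$ is the exact multiplier iteration for the quadratic program that approximates (3) at $(0,\lambda^*)$. It fixes every point of $\Lambda$, so

$$\|S(\lambda)-\lambda\|\le Cd(\lambda). \tag{13}$$

Let $\mu=S(\lambda)$, and let $\hat\lambda$ be the projection of $\lambda$ on $\Lambda$. Multiplying the first relation of (8) by $x'$ and using the second gives $(\mu-\hat\lambda)'u\le c^*\|u\|^2$. Consequently,

$$d(\lambda)^2=\|\mu-\hat\lambda-cu\|^2\ge d(\mu)^2+c(c-2c^*)\|u\|^2.$$

By (12) we conclude that

$$\bar r:=\limsup_{\lambda\to\lambda^*,\ \lambda\in M\setminus\Lambda}\frac{d(S(\lambda))}{d(\lambda)}\le\Big(1+\frac{c(c-2c^*)}{K_0^2}\Big)^{-1/2}<1, \tag{14}$$

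where we set $\bar r=0$ if $\Lambda=M$. Under the hypotheses of [1], $S$ is affine and $\bar r$ is the ratio in [1, (21)].

PROPOSITION 4. *Assume* (S), (C), (G) *and $c>2c^*$. There is a constant $C$ such that, for each $\epsilon>0$ and all $(x,\lambda)$ sufficiently close to $(0,\lambda^*)$,*

$$\big\|[\lambda+ch(x)]^+-S(\lambda)\big\|\le\epsilon\,d(\lambda)+C\|\nabla l(x,\lambda,c)\|^{1/\theta^*}. \tag{15}$$

*Proof.* Put $\mu=[\lambda+ch(x)]^+$, $u=(\mu-\lambda)/c$ and $e=\nabla l(x,\lambda,c)$. Then (7) holds, and $(\mu,u)\to(\lambda^*,0)$ as $(x,\lambda)\to(0,\lambda^*)$. By Proposition 3, $\mu=S(\lambda,a,b)$ with $a,b$ satisfying (9). Thus

$$\|\mu-S(\lambda)\|\le C\epsilon w+C\|e\|^{1/\theta^*}.$$

By (13), $w\le Cd(\lambda)+C\|\mu-S(\lambda)\|$. For small $\epsilon$ the last term can be absorbed on the left, and (15) follows after $\epsilon$ is renamed. Q.E.D.

Taking $\nabla l=0$ in (15) shows that $\bar r$ is also the worst asymptotic ratio at $\lambda^*$ of the method with exact minimization. We now turn to the criterion (5).

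PROPOSITION 5. *Assume* (S), (C), (G) *and $c>2c^*$. Let $\theta\ge1$ and $\bar r<r<1$. There exist positive $\varepsilon,\delta_1,\bar\eta,C$ such that the following holds for the method* (4), (5) *whenever $\|x_k\|<\varepsilon$ and $\eta_k\le\bar\eta$ for all $k$.*

(a) *Let $\theta\ge\theta^*$ and $\|\lambda_0-\lambda^*\|<\delta_1$. Then $x_k\to0$, the sequence $\lambda_k$ converges to a point of $\Lambda$, and $d(\lambda_{k+1})\le r\,d(\lambda_k)$ for all $k$. If in addition $\eta_k\to0$, then*

$$\|\lambda_{k+1}-\tilde\lambda_{k+1}\|=o(d(\lambda_k)), \tag{16}$$

*where $\tilde\lambda_{k+1}$ is the multiplier obtained from $\lambda_k$ by exact minimization over $X$.*

(b) *Let $\theta<\theta^*$. Then every step with $\|\lambda_k-\lambda^*\|<\delta_1$ satisfies*

$$d(\lambda_{k+1})\le r\,d(\lambda_k)+C\eta_k^{1/(\theta^*-\theta)}. \tag{17}$$

*Proof.* Let $E_k=\|\lambda_{k+1}-S(\lambda_k)\|$. Near $(0,\lambda^*)$, relations (5), (13) and (15) give

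$$E_k\le\epsilon\,d(\lambda_k)+C\eta_k^{1/\theta^*}\|u_k\|^{\theta/\theta^*},\qquad c\|u_k\|\le E_k+Cd(\lambda_k). \tag{18}$$

Suppose that $\theta\ge\theta^*$. We may assume $\|u_k\|\le1$, and for small $\bar\eta$ we obtain

$$E_k\le C(\epsilon+\eta_k^{1/\theta^*})\,d(\lambda_k). \tag{19}$$

Choose $\epsilon$ and $\bar\eta$ small. By (13) and (14), on a fixed neighborhood of $(0,\lambda^*)$ we then have $d(\lambda_{k+1})\le r\,d(\lambda_k)$ and $\|\lambda_{k+1}-\lambda_k\|\le Cd(\lambda_k)$. The total displacement of the multipliers is at most $C\delta_1/(1-r)$. For small $\delta_1$, induction shows that they stay in the neighborhood and converge to some $\bar\lambda\in\Lambda$ with $\|\bar\lambda-\lambda^*\|\le\delta$. By (10), $x_k\to0$.

Assumption (C) holds at $\bar\lambda$ with a smaller $\delta$. So does (G), with a smaller $\gamma$, because $\varphi_{\bar\lambda}\ge F/2$. We may therefore apply (19) with $\bar\lambda$ in place of $\lambda^*$ and with the corresponding map $\bar S$. Since $(x_k,\lambda_k)\to(0,\bar\lambda)$, the number $\epsilon$ can be taken arbitrarily small for large $k$. If $\eta_k\to0$, this gives $\|\lambda_{k+1}-\bar S(\lambda_k)\|=o(d(\lambda_k))$. The exact minimizers also tend to $0$, so the same estimate holds for $\tilde\lambda_{k+1}$. This proves (16).

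If $\theta<\theta^*$, Young's inequality gives

$$C\eta_k^{1/\theta^*}\|u_k\|^{\theta/\theta^*}\le\epsilon\|u_k\|+C_\epsilon\eta_k^{1/(\theta^*-\theta)}.$$

Substituting in (18), taking $\epsilon$ small, and using (14), we obtain (17). Q.E.D.

Relation (16) says that the ratio $d(\lambda_{k+1})/d(\lambda_k)$ differs from that of an exact step by a quantity tending to zero. Propositions 1 and 5 have the following consequence.

COROLLARY 5.1. *Let $f$ be a convex polynomial of degree at most $q$, where $q\ge2$. Let the constraints be affine, and suppose that* (3) *has a unique solution. With the conventions of* §2, *the local conclusions of Proposition* 5(a) *hold at every Lagrange multiplier, for every $c>0$ and every*

$$\theta\ge\max\{1,\ 2(q-1)/(q+2)\}.$$

*In particular, they hold with $\theta=1$ if the degree is at most four.*

## 5. Lower bounds

Let $3<s\le4$ and $q>s$. Put $p=(q+s-2)/2$, so that $p>2$ and $\theta^*=(q-1)/p\in(1,2)$. With $x=(y,z)\in R^2$, consider the problem

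$$\text{minimize } f(x)=\tfrac12z^2+\Gamma\|x\|^q+\|x\|^{s-2}z^2+\kappa P(x)z\quad\text{subject to}\quad z=0. \tag{20}$$

Here $P(x)=y^p$ if $p$ is an integer, and $P(x)=\|x\|^p$ otherwise. The constants $\kappa>0$ and $\Gamma\ge1$ are chosen below. If $s=4$ and $q$ is an even integer, then $f$ is a polynomial of degree $q$. For $q=6$ it is

$$\tfrac12z^2+\Gamma(y^2+z^2)^3+(y^2+z^2)z^2+\kappa y^4z,\qquad\text{with }\theta^*=5/4. \tag{21}$$

The last three terms of (20) are smooth away from the origin and positively homogeneous of degree at least $s$. Hence (S) holds.

To verify convexity, put $W=\|x\|^{q-2}+\|x\|^{s-4}z^2$ for $x\ne0$. By the choice of $p$, the geometric mean of the two terms of $W$ is $\|x\|^{p-2}|z|$. For $t>1$ we have $\partial_y^2\|x\|^t\ge t\min\{1,t-1\}\|x\|^{t-2}$. Therefore

$$f_{yy}\ge q\|x\|^{q-2}+(s-2)(s-3)\|x\|^{s-4}z^2-C\kappa\|x\|^{p-2}|z|,$$

$$|f_{yz}|\le C\big(\|x\|^{q-2}+\|x\|^{s-3}|z|+\|x\|^{p-1}\big).$$

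Fix $\kappa$ small, independently of $\Gamma$. Near the origin we then have

$$f_{yy}\ge W/C,\qquad f_{yz}^2\le C\|x\|^{s-2}W,\qquad f_{zz}=1+o(1). \tag{22}$$

Thus for $\Gamma=1$ the Hessian is positive semidefinite on a disc about the origin, and it remains so when $\Gamma$ is increased. Outside this disc, the Hessians of the last two terms of (20) have norm at most $C\|x\|^{q-2}$, while that of $\|x\|^q$ is at least $q\|x\|^{q-2}I$. We may therefore fix $\Gamma$ so that $f$ is convex on all of $R^2$.

The unique solution of (20) is $0$, and its unique multiplier is $\lambda^*=0$. Assumption (C) holds with $c^*=0$, and (G) holds by Proposition 1. The exact method has ratio $\bar r=1/(1+c)$.

Let $U$ be a square centered at $0$ on which $f_{yy}\le1$, $|f_{yz}|\le1$ and $\frac12\le f_{zz}\le2$. Direct differentiation gives $f_y(0,z)=0$ and, for $y\ge0$, $f_z(y,0)=\kappa y^p$. At points of $U$ with $y\ge0$ we have

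$$0\le\frac{\partial l}{\partial y}=f_y\le CyW,\qquad \frac{\partial l}{\partial z}=\lambda+\kappa y^p+(\omega+c)z, \tag{23}$$

where $\omega=\omega(y,z)\in[\frac12,2]$ is an average of $f_{zz}$. For small $y\ge0$ and small $\lambda$, the minimizer $z(y,\lambda)$ of $l$ with respect to $z$ therefore satisfies

$$\frac{|\lambda+\kappa y^p|}{c+2}\le|z(y,\lambda)|\le\frac{|\lambda+\kappa y^p|}{c}. \tag{24}$$

The next result shows that both the exponent $\theta^*$ and the power of $\eta_k$ in (17) are sharp.

PROPOSITION 6. *Consider problem* (20) *with $3<s\le4$ and $q>s$. Let $c>0$ and $1\le\theta<\theta^*$. There is an $\alpha>0$ such that, for all sufficiently small $|\lambda_0|$ and $\bar\eta$ and every sequence $0<\eta_k\le\bar\eta$, some run of* (4), (5) *satisfies*

$$|\lambda_{k+1}-\lambda^*|\ge\alpha\,\eta_k^{1/(\theta^*-\theta)}\qquad\text{for all }k.$$

*The run stays in any prescribed neighborhood of the solution if $|\lambda_0|$ and $\bar\eta$ are small enough.*

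*Proof.* Put $\tau_k=\alpha_1\eta_k^{1/(\theta^*-\theta)}$, with $\alpha_1>0$ to be chosen.

If $|\lambda_k|\ge\tau_k$, take the exact minimizer $x_k=(0,z(0,\lambda_k))$. By (23), $\lambda_{k+1}=\lambda_k\omega/(\omega+c)$. Hence $\tau_k/(1+2c)\le|\lambda_{k+1}|\le|\lambda_k|$.

If $|\lambda_k|<\tau_k$, define $y>0$ by $\kappa y^p=(3+4/c)\tau_k$, and take $x_k=(y,z)$ with $z=z(y,\lambda_k)$. By (24), $2\tau_k/c\le|z|\le C\tau_k$. It follows that $\tau_k\le|\lambda_{k+1}|\le C\tau_k$. Since $|z|\le Cy^p$, we have $W\le Cy^{q-2}$, and so

$$\|\nabla l(x_k,\lambda_k,c)\|\le Cy^{q-1}\le C\tau_k^{\theta^*}\le C\alpha_1^{\theta^*-\theta}\eta_k|z|^\theta.$$

Thus (5) holds if $\alpha_1$ is small, and we may take $\alpha=\alpha_1/(1+2c)$. The upper bounds on $|\lambda_{k+1}|$, together with (24), give the last assertion. Q.E.D.

For the sextic (21) with criterion (1), the error can thus remain of order $\eta_k^4$. If $\eta_k$ is held at a positive constant, however small, the method need not converge at all.

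The points $x_k$ in this proof were selected adversely. The linear rate is also lost when they are produced by a standard algorithm. Suppose that the $k$th minimization starts at $x_{k-1}$, takes steps $x\leftarrow x-\beta\nabla l(x,\lambda_k,c)$, and stops at the first point satisfying (5) with $\theta=1$.

PROPOSITION 7. *Consider problem* (20) *with $3<s\le4$ and $q>s$. Let $c>0$, $0<\beta\le1/(c+2)$ and $0<\eta_k\le\frac14$. Start from $x_{-1}=(y,0)$ and $\lambda_0=-\kappa y^p$, where $y>0$ is sufficiently small. Then every minimization terminates, and*

$$\sum_k|\lambda_k|^{\theta^*-1}/\eta_k=\infty.$$

*In particular, if $\eta_k^{1/k}\to1$, then $\limsup|\lambda_k-\lambda^*|^{1/k}=1$.*

*Proof.* During the $k$th minimization, write $\sigma=-\lambda_k$ and $\xi=\sigma-\kappa y^p$. By (23),

$$g:=\partial l/\partial z=(\omega+c)z-\xi.$$

We show by induction that each minimization starts with

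$$y>0,\qquad0\le z\le4\xi,\qquad\sigma\le|\lambda_0|. \tag{25}$$

This is true for $k=0$. Assume it for $k$, and index the gradient steps by $j$. In $U$ we have $0<f_y\le y$ for $y>0$. Thus $y_j$ decreases and stays positive, while $\xi_j$ increases and stays below $\sigma$. Also

$$z_{j+1}=(1-\beta(\omega+c))z_j+\beta\xi_j,$$

so $0\le z_j\le\max\{4,1/c\}\sigma$. For small $|\lambda_0|$ the iterates therefore remain in $U$. Since $\kappa y_j^p\le\sigma$, (23) gives

$$f_y\le C\sigma^{\theta^*},\qquad f_y/y_j\le C\big(\sigma^{(q-2)/p}+\sigma^{s-2}\big)\le C\sigma^{\theta^*-1}. \tag{26}$$

The bounds on $f_{zz}$ and $f_{yz}$ give $|g_{j+1}|\le(1-\beta c)|g_j|+\beta f_y$. By (25), $|g_0|\le C\xi_0$. Hence

$$|g_j|\le C(1-\beta c)^j\xi_0+C\sigma^{\theta^*}. \tag{27}$$

Suppose that the steps continued indefinitely. The convergence of $y_j$ would force $f_y\to0$ and then $g_j\to0$. On the other hand, $z_{j+1}\ge\beta\xi_1>0$ for $j\ge1$. So the criterion is eventually met.

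At termination $|g|\le z/4$. The multiplier update replaces $\sigma$ by $\sigma-cz$, and it replaces $\xi$ by $\xi-cz=\omega z-g\ge z/4$. This proves (25) for $k+1$.

Put $\epsilon_k=\sigma^{\theta^*-1}/\eta_k$. If the criterion fails at step $j$, then

$$|g_j|+f_y>\eta_kz_j\ge\eta_k(\xi_j-|g_j|)/(c+2).$$

By (26), (27) and $\xi_0\le\xi_j$, this implies $\eta_k\xi_j\le C(1-\beta c)^j\xi_j+C\sigma^{\theta^*}$. Hence there is an integer $J\le C/\eta_k$ such that failure at a step $j\ge J$ implies $\xi_j\le C\epsilon_k\sigma$.

Assume now that $\sum\epsilon_k<\infty$, and let $k$ be large. If the minimization takes at most $J$ steps, then by (26) it multiplies $y$ by at least $1-C\epsilon_k$. If it takes more, then at its next to last point

$$\kappa y_j^p\ge(1-C\epsilon_k)\sigma\ge(1-C\epsilon_k)\kappa y_0^p.$$

Applying (26) to the last step, we see that $y$ is again multiplied in total by at least $1-C\epsilon_k$.

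It follows that $y$ stays bounded away from zero throughout the run. So does $|\lambda_k|\ge\kappa y^p$, and this contradicts $\epsilon_k\to0$. Q.E.D.

Several alternatives to the update (4) are discussed in [1, §4], and one could also use a second order update. We show that, at least for moderate $q$, the accepted points need not contain the information required to do better.

PROPOSITION 8. *Let $3<s\le4$, $s<q\le3s-4$, $c>0$ and $1\le\theta<\theta^*$, and let $f$ be as in* (20). *There is an $\alpha>0$ such that, for each sufficiently small $\eta>0$, there are convex functions $f_+$ and $f_-$ with the following properties.*

(a) *They satisfy* (S) *uniformly in $\eta$, they agree with $f$ on the feasible line $z=0$, and they are infinitely differentiable if $f$ is.*

(b) *The Lagrange multipliers of the two problems are $\mp\alpha\eta^{1/(\theta^*-\theta)}$.*

(c) *For every $\lambda\in R$ there is a point that satisfies* (5) *with tolerance $\eta$ for both problems, and near which $f_+=f_-$.*

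*Proof.* Let $\chi$ be a smooth function equal to $1$ for $\|x\|\le\frac12$ and to $0$ for $\|x\|\ge\frac34$. For small $t>0$ put

$$f_\pm(x)=f(x)\pm\kappa_1t^p\chi(x/t)z.$$

The added term has zero Hessian except where $t/2\le\|x\|\le t$. There its $yy$ derivative is bounded in absolute value by $C\kappa_1\|x\|^{p-2}|z|$, and its other second derivatives by $C\kappa_1\|x\|^{p-1}$. For a small fixed $\kappa_1>0$ the estimates (22) persist, so $f_\pm$ are convex. Since $p+1\ge s$, property (a) holds. The multipliers are $\mp\kappa_1t^p$.

Fix $\lambda$, and let $l$ be the augmented Lagrangian of $f$. If its exact minimizer has norm at least $t$, that point satisfies (c).

Otherwise $|\lambda|\le Ct$. By (24), for at least one of the values $y=t$ and $y=2t$, the number $z=z(y,\lambda)$ satisfies $t^p/C\le|z|\le Ct$. Near the point $(y,z)$ we have $f_\pm=f$. At this point, (23) and $\theta<2$ give

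$$\frac{\|\nabla l\|}{|z|^\theta}\le C\,\frac{t^{q-1}+t^{s-3}z^2}{|z|^\theta}\le C\big(t^{q-1-p\theta}+t^{s-1-\theta}\big)\le C_1t^{p(\theta^*-\theta)}.$$

The last step uses $\theta(p-1)\ge q-s$, which follows from $\theta\ge1$ and $q\le3s-4$. Choosing $t$ so that $C_1t^{p(\theta^*-\theta)}=\eta$ proves (b) and (c). Q.E.D.

Consider any deterministic rule that computes the next multiplier from the values and derivatives, of any order, at all points accepted so far. As long as the tolerances are at least $\eta$, it can be supplied with identical information for $f_+$ and $f_-$. At any such iteration, its error is then at least $\alpha\eta^{1/(\theta^*-\theta)}$ for one of the two problems. For $s=4$ this covers $4<q\le8$.

Finally, we show that it is not enough to assume (C) only for $\lambda\in M$.

*Example.* Consider the convex program

$$\text{minimize }\tfrac12z^2\quad\text{subject to}\quad z+y^2\le0.$$

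Its unique solution is $0$, and its unique multiplier is $\lambda^*=0$. Assumptions (S) and (G) hold with $s=q=4$, and $\varphi_\lambda$ is convex exactly when $\lambda\ge0$. For given $y$ and $\lambda_k\ge0$, minimization with respect to $z$ yields

$$\lambda_{k+1}=\frac{\lambda_k+cy^2}{1+c},\qquad u_k=\frac{y^2-\lambda_k}{1+c},\qquad\|\nabla l\|=2\lambda_{k+1}|y|.$$

Let $\tau_k=\eta_k^2/(32(1+c)^2)$. Take $y=0$ if $\lambda_k\ge\tau_k$, and $y^2=2\tau_k$ otherwise. In the second case $u_k\ge\tau_k/(1+c)$ and $\|\nabla l\|\le4\sqrt2\,\tau_k^{3/2}$. Thus (5) holds with $\theta=1$ in both cases, and yet

$$\lambda_{k+1}\ge\frac{\min\{1,2c\}}{1+c}\,\tau_k\qquad\text{for all }k.$$

A single curved constraint with zero multiplier can therefore destroy the linear rate at $q=4$, whereas affine constraints with zero multipliers cannot.

## 6. Conclusions

For isolated minima satisfying (S), (C) and (G), the exponent (2) gives the exact accuracy that a criterion of the form (5) must demand in order to preserve the local rate of the method of multipliers. When the third derivatives are Lipschitz continuous, Bertsekas's criterion is adequate up to growth of order four. Beyond that order the worst case error is governed by a power of the tolerance $\eta_k$, which is the behavior the criterion was designed to avoid. A power of the violation strictly between one and two then restores the exact ratio. These results count multiplier updates. They do not measure the total work of the unconstrained minimizations, which at a degenerate minimum depends strongly on the algorithm used for them.
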